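\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Orth}{\mathrm{O}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Order-optimal rounding of fermionic relaxations on arbitrary graphs,\\ and an improvement of Lieb's product-state bound}
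\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao and Rubin relaxed quadratic optimization over $n\times n$ orthogonal and rotation matrices to a two-body fermionic Hamiltonian, and asked which approximation ratios this relaxation can guarantee. We determine the answer up to a universal constant, for arbitrary graphs and arbitrary couplings. We give a polynomial-time procedure that measures one copy of any state of energy $\cE\ge0$, vertex by vertex, and returns a feasible solution of expected value at least $\cE/(20n)$. No rounding can guarantee more than $\cE/n$. The worst-case gap of the relaxation is therefore $\Theta(n)$, however many vertices there are. By contrast, at fixed $n$ the gap of the semidefinite relaxation is unbounded, even with convex-hull constraints. For frames with $o(n)$ columns our procedure attains the optimal ratio $(1-o(1))/n$ as $n\to\infty$. A second, nonalgorithmic argument narrows the gap for square matrices to between $n$ and $(2.27+o(1))n$. The same argument shows that the maximum eigenvalue of every traceless two-local qubit Hamiltonian is at most $3.81$ times its best product-state energy. This improves the factor $9$ that goes back to Lieb; the best possible factor is at least $3$. We do not address the preparation of high-energy states.
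\end{abstract}

\tableofcontents

\section{Introduction}

A quantum relaxation replaces the decision variables of an optimization problem by noncommuting observables. Two questions decide what it is worth: how far the maximum eigenvalue can exceed the true optimum, and how much of the energy of a given state can be turned back into a feasible solution. Zhao and Rubin~\cite{ZR} introduced such a relaxation for quadratic programs over $\Orth(n)$ and $\SO(n)$, a class that includes group synchronization and Procrustes alignment. They represent the entries of each matrix variable by Majorana bilinears on $n$ qubits. They showed that every state obeys the constraints of the $\conv\SO(n)$-based semidefinite program (SDP) of Saunderson \emph{et al.}~\cite{SPW14}, and they tested two rounding procedures numerically. They left the proof of an approximation ratio as the next step.

There is a standard way to obtain some ratio. One measures each site so that the outcome is a feasible point whose mean is $\eta$ times the quantum expectation value. A two-body objective then retains a fraction $\eta^2$ of the energy. This is the mechanism of Lieb's classical limit for spin systems~\cite{Lieb}, of its extension to compact groups~\cite{Simon}, and of the rounding of quantum relaxations for Max-Cut~\cite{Fuller}. For qubits $\eta=1/3$, and one obtains the factor $9$ between the maximum eigenvalue of a traceless two-local Hamiltonian and its best product-state energy~\cite{Lieb,BGKT}. To our knowledge this constant has not been improved; see Ref.~\cite{SVZ} for a recent discussion. For the fermionic embedding we will see that $\eta=1/n$, which gives the ratio $1/n^2$.

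On a bipartite graph the loss $\eta$ need only be paid once. One measures one side and assigns to each vertex on the other side its conditional expectation value. On a general graph this breaks down. The conditional expectation values are correlated with one another, and their mutual interaction can be negative and arbitrarily large compared with the optimum. Indefinite couplings of this kind are also what makes the classical problem difficult. For positive semidefinite objectives the SDP has a constant gap~\cite{BKS}, and the same is true for bipartite ones over $\Orth(n)$~\cite{NRV}. In general only logarithmic guarantees are available~\cite{CW,So}, and the logarithm is necessary already for $n=1$~\cite{AMMN}.

In this paper we show that, up to a constant, the loss is paid only once on every graph. Our rounding procedure uses an SDP to split the coupling matrix into a concave part, a block-diagonal part, and a convex part of small trace. Only the last part requires information from the quantum state. Because its trace is small, very noisy single-vertex measurements supply that information, and a concave maximization removes the noise. Everything else is recovered by classical Gaussian rounding. Two ingredients are adapted from earlier work. Comparing with the state conditioned on a few measured sites is the idea of Brand\~ao and Harrow~\cite{BH}, and the truncation of Gaussian samples follows Charikar and Wirth~\cite{CW}.

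We obtain sharper constants by projecting the eigenvalue equation onto the product state closest to the eigenvector. It is known that the single-excitation amplitudes vanish at that state~\cite{CHS}, and its local optimality has been used in learning algorithms~\cite{Bakshi}. Reading off an energy from the low-order amplitudes is a classical device of quantum chemistry~\cite{Nesbet}. We use the second-order optimality condition, which makes the double-excitation amplitudes a contraction. Contractions can be rounded with constant loss by the methods of Rietz~\cite{Rietz} and of Krivine and Haagerup~\cite{Krivine,Haagerup}. Our question differs from the approximation of general quartic Majorana Hamiltonians~\cite{BGKT,HO,Parekh}, where the trial states may entangle all modes and need not encode a feasible point.

Section~\ref{sec:problem} defines the problem and its relaxation, and Section~\ref{sec:summary} states our results. Section~\ref{sec:rounding} analyzes the rounding procedure. Section~\ref{sec:closest} develops the closest-product-state argument and applies it to the fermionic relaxation and to qubits. Section~\ref{sec:discussion} lists what remains open.

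\section{Problem statement}\label{sec:problem}

We write $\langle A,B\rangle=\tr(A^\T B)$, and use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Fix $1\le r\le n$. The feasible set $\cG$ is either the set of frames
\begin{equation}
\St(n,r)=\{R\in\R^{n\times r}\mid R^\T R=\I_r\},
\end{equation}
which is $\Orth(n)$ when $r=n$, or the group $\SO(n)$ with $r=n\ge2$. Ref.~\cite{ZR} treats $r=n$; allowing fewer columns costs nothing. The convex hull of $\St(n,r)$ is the operator-norm unit ball, which we denote by $\cB$.

An instance is a symmetric matrix $C\in\R^{mn\times mn}$ with $n\times n$ blocks $C_{uv}$ and $C_{uu}=0$. Its graph has vertex set $[m]$, and its edge set $E$ consists of the pairs with $C_{uv}\ne0$. We make no other assumption on $C$. Stacking blocks $R_1,\dots,R_m\in\R^{n\times r}$ into $R\in\R^{mn\times r}$, the problem is
\begin{equation}
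\OPT=\max_{R\in\cG^m}f(R),\qquad f(R)=\sum_{u<v}\langle C_{uv},R_uR_v^\T\rangle=\tfrac12\langle R,CR\rangle .
\end{equation}
Independent uniformly random blocks give $\E f=0$, so $\OPT\ge0$.

Each vertex carries $n$ qubits with Jordan--Wigner Majorana operators $\widetilde\gamma_i,\gamma_i$, $i\in[n]$. Following Ref.~\cite{ZR}, put $P_{ik}=\ii\widetilde\gamma_i\gamma_k$. These are real symmetric Pauli matrices, and they commute with the parity operator $\prod_kP_{kk}$. The relaxed Hamiltonian is
\begin{equation}
H=\sum_{u<v}\sum_{i,j\in[n]}[C_{uv}]_{ij}\sum_{k\in[r]}P^{(u)}_{ik}P^{(v)}_{jk}.
\end{equation}
When $\cG=\SO(n)$, the Hilbert space of each vertex is restricted to even parity, and all states are understood to lie in this sector. Let $\lambda$ be the maximum eigenvalue of $H$. The \emph{gap} of the relaxation is the least constant $K$ such that $\lambda\le K\cdot\OPT$ for all $m$ and $C$.

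We use two known facts~\cite{SPW15,ZR}. For a single-vertex state $\sigma$, let $Q(\sigma)$ be the $n\times r$ matrix with entries $\tr(\sigma P_{ik})$. Then $Q(\sigma)\in\conv\cG$, and every element of $\cG$ is of this form. (The case $r<n$ follows from $r=n$ by deleting columns.) In particular $\OPT\le\lambda$.

For $a\in\R^{mn}$ and symmetric $M\in\R^{mn\times mn}$, define
\begin{equation}
L_k(a)=\sum_{u,i}a_{ui}P^{(u)}_{ik},\qquad
\widehat M=\sum_{k\in[r]}\sum_{u,v,i,j}[M_{uv}]_{ij}P^{(u)}_{ik}P^{(v)}_{jk}.
\end{equation}
Thus $H=\frac12\widehat C$, and $\widehat M=\sum_kL_k(a)^2$ when $M=aa^\T$. On a single vertex $P_{ik}P_{jk}+P_{jk}P_{ik}=2\delta_{ij}$. Hence for every state $\rho$,
\begin{equation}\label{eq:moments}
\tr(\rho\widehat M)=\langle M,\Gamma\rangle+r\tr M,
\end{equation}
where $\Gamma_{uu}=0$ and $[\Gamma_{uv}]_{ij}=\sum_{k\in[r]}\tr(\rho P^{(u)}_{ik}P^{(v)}_{jk})$ for $u\ne v$. The energy of $\rho$ is $\cE=\tr(\rho H)=\frac12\langle C,\Gamma\rangle$.

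\section{Summary of results}\label{sec:summary}

\subsection{Quantum rounding}

\begin{theorem}\label{thm:rounding}
There is a polynomial-time procedure that takes $C$ and one copy of any state $\rho$ of energy $\cE\ge0$, measures each vertex separately, and returns $R\in\cG^m$ with
\begin{equation}\label{eq:main}
\E f(R)\ge\frac{\cE}{20n}.
\end{equation}
As $n\to\infty$, uniformly in $r$, $m$, $C$ and $\rho$, it satisfies
\begin{equation}\label{eq:asymptotic}
\E f(R)\ge(1-o(1))\frac{\cE}{(\sqrt n+\sqrt r)^2}.
\end{equation}
Conversely, for every $\cG$ there are an instance and a state with $\cE=n\cdot\OPT>0$, so no procedure can guarantee more than $\cE/n$.
\end{theorem}

The procedure is thus asymptotically within a factor $4$ of optimal for $\Orth(n)$ and $\SO(n)$, and asymptotically optimal for $r=o(n)$. Since $\lambda\ge\OPT$, any state that attains a fraction $\xi$ of the maximum eigenvalue yields an approximation ratio of $\xi/(20n)$.

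\subsection{The gap of the relaxation}

Theorem~\ref{thm:rounding} places the gap between $n$ and $20n$. The number of vertices plays no role. The SDP with $\conv\cG$ constraints, in contrast, has gap $\Omega((\log m)/n)$ for $\Orth(n)$ and $\SO(n)$ (Appendix~\ref{app:sdp}). If we do not ask for an algorithm, the constants improve.

\begin{theorem}\label{thm:gap}
Every instance satisfies $\lambda\le\OPT+\frac r2\|C\|_1$. For $\Orth(n)$ and $\SO(n)$ the gap is at most $(2.27+o(1))n$ as $n\to\infty$. For $\St(n,r)$ with $r\le n-2$ it is at most
\begin{equation}
n+1+\frac{2n(r+1)}{n-r-1}.
\end{equation}
\end{theorem}

On graphs of high degree, both the relaxation and the rounding lose little compared with the natural scale $r|E|$ of the objective. The required degree is polynomial in $n$. General product-state bounds~\cite{BH} would require it to be polynomial in the local dimension $2^n$.

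\begin{corollary}\label{cor:dense}
Suppose that $\|C_{uv}\|\le1$ for all $u,v$ and that the graph has average degree $d>0$. Then $\lambda-\OPT\le nd^{-1/2}\,r|E|$. If $d\ge n^3$, one copy of any state of energy $\cE$ can be rounded in polynomial time to $R\in\cG^m$ with $\E f(R)\ge\cE-5nd^{-1/3}\,r|E|$.
\end{corollary}

\subsection{Two-local qubit Hamiltonians}

\begin{theorem}\label{thm:lieb}
Let $H$ be any real linear combination of Pauli operators of weight one or two, on any number of qubits. Then
\begin{equation}
\lambda_{\max}(H)\le3.81\,\lambda_{\mathrm{prod}}(H),
\end{equation}
where $\lambda_{\mathrm{prod}}(H)$ is the maximum energy of a product state.
\end{theorem}

The previous constant was $9$~\cite{Lieb,BGKT}. The Hamiltonian $\sigma^x\otimes\sigma^x-\sigma^y\otimes\sigma^y+\sigma^z\otimes\sigma^z$ shows that no constant below $3$ is possible.

\section{The rounding algorithm}\label{sec:rounding}

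\subsection{From the convex hull to the feasible set}

Let $s=(1-2/n)^2$ if $\cG=\SO(n)$, and $s=1$ otherwise.

\begin{lemma}\label{lem:sweep}
From $X\in(\conv\cG)^m$ one can compute in polynomial time $R\in\cG^m$ with $f(R)\ge f(X)$. From $X\in\cB^m$ one can compute $R\in\cG^m$ with $f(R)\ge sf(X)$.
\end{lemma}

\begin{proof}
The function $f$ is affine in each block. Replace the blocks one at a time by a maximizer of this affine function over $\cG$, which is found by an ordinary or special singular value decomposition~\cite{ZR}. The value never decreases.

For the second claim it suffices to show that
\begin{equation}\label{eq:inclusion}
(1-2/n)\,\cB\subseteq\conv\SO(n).
\end{equation}
Let $O\in\Orth(n)$. If $\det O=-1$, then $(1-2/n)O$ is the average over $k\in[n]$ of the rotations $O(\I-2e_ke_k^\T)$. If $\det O=1$, use $0\in\conv\SO(n)$.
\end{proof}

\subsection{Measuring a vertex}

Choose $t\in\mathbb Z_n$ uniformly at random. The operators $P_{k+t,k}$, $k\in[r]$, with indices taken modulo $n$, involve disjoint pairs of Majorana operators and so commute. Measure them, call the outcomes $\varepsilon_k\in\{\pm1\}$, and record
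\begin{equation}
W=\sum_{k\in[r]}\varepsilon_k\,e_{k+t}e_k^\T .
\end{equation}

\begin{lemma}\label{lem:measure}
The outcome $W$ lies in $\cG$, and $\E\,WW^\T=(r/n)\I$ in every state. If $F_W$ is the POVM element of the outcome $W$, then $\sum_WW_{ik}F_W=P_{ik}/n$.
\end{lemma}

\begin{proof}
The columns of $W$ are orthonormal, and $WW^\T=\sum_ke_{k+t}e_{k+t}^\T$ averages to $(r/n)\I$. With probability $1/n$ the entry $W_{ik}$ is the measured value of $P_{ik}$, and otherwise it is zero. This gives the last identity.

Suppose that $\cG=\SO(n)$, and let $\pi$ be the shift by $t$. Reordering the $\widetilde\gamma_i$ gives $\prod_kP_{\pi(k),k}=\sgn(\pi)\prod_kP_{kk}$. At even parity, therefore, $\det W=\sgn(\pi)\prod_k\varepsilon_k=1$.
\end{proof}

If all vertices are measured with independent shifts, then $\E\,W_uW_v^\T=\Gamma_{uv}/n^2$ for $u\neq v$. This gives the baseline
\begin{equation}\label{eq:baseline}
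\E f(W)=\cE/n^2 .
\end{equation}

\subsection{Splitting the objective}

Fix $\delta\in(0,1]$ and consider the following SDP, which caps the spectrum of the Gram matrix:
\begin{equation}\label{eq:sdp}
V=\max\Big\{\tfrac12\langle C,\Sigma\rangle\ \Big|\ 0\preceq\Sigma\preceq\tfrac n\delta\,\I,\quad\Sigma_{uu}\preceq\I\ \ \forall u\Big\}.
\end{equation}
The projector onto the positive eigenspace of $C$ is feasible. Since $\tr C=0$, this gives
\begin{equation}\label{eq:Vlower}
V\ge\|C\|_1/4 .
\end{equation}
The point $\I/2$ is strictly feasible. By strong duality there are $A,B,D\succeq0$, with $D$ block diagonal, such that
\begin{equation}\label{eq:dual}
C=D+B-A,\qquad\tr D+\tfrac n\delta\tr B=2V .
\end{equation}

\medskip
\noindent\textbf{Algorithm 1.} Input: $C$, one copy of $\rho$, and $\delta$. Put $p=1-\delta$.
\begin{enumerate}
\item Compute an optimal $\Sigma$ for Eq.~\eqref{eq:sdp}, and $A,B,D$ as in Eq.~\eqref{eq:dual}.
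\item Measure every vertex to obtain $W$.
\item Form $S\subseteq[m]$ by including each vertex independently with probability $\delta$. Set $Y_u=(pn/\delta)W_u$ for $u\in S$, and $Y_u=0$ otherwise. Find a maximizer $X^\star\in(\conv\cG)^m$ of the concave function
\begin{equation}
\Phi(X)=2\langle X,BY\rangle-\langle Y,BY\rangle-\langle X,AX\rangle .
\end{equation}
\item Sample $G\in\R^{mn\times r}$ with independent columns of law $\mathcal N(0,\Sigma/n)$. Obtain $\overline G$ by capping the singular values of each block $G_u$ at
\begin{equation}
\tau=1+\sqrt{r/n}+2\sqrt{\ln(6n^3)/n}.
\end{equation}
\item Apply Lemma~\ref{lem:sweep} to $X^\star$ and to $\overline G/\tau$. Return the best of these two results and $W$.
\end{enumerate}

Linear functions can be maximized efficiently over $\conv\cG$, so both convex programs can be solved in polynomial time to any inverse-exponential accuracy~\cite{GLS}. As usual, we analyze exact solutions. By Eq.~\eqref{eq:Vlower}, numerical errors can be made negligible compared with $V$.

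\subsection{Recovering the signal}

The blocks of $Y$ have norm as large as $n/\delta$, so $Y$ is far from feasible. The next proposition shows that its noise is charged only against $\tr B$.

\begin{proposition}\label{prop:signal}
For every state $\rho$, we have $\E f(X^\star)\ge p^2\cE-rV$.
\end{proposition}

\begin{proof}
For every $X$,
\begin{equation}
2f(X)-\Phi(X)=\langle X,DX\rangle+\langle X-Y,B(X-Y)\rangle\ge0 .
\end{equation}
Hence $2f(X^\star)\ge\Phi(X^\star)\ge\Phi(X)$ for any $X\in(\conv\cG)^m$. We are free to choose a comparison point $X$ that the algorithm cannot compute.

The function $\Phi$ depends only on $S$ and the outcomes on $S$. Their joint law does not depend on whether the other vertices are measured, so suppose that they are not. Let $\sigma$ be the conditional state of the vertices outside $S$. Put $X_u=Q(\sigma_u)$ for $u\notin S$, where $\sigma_u$ is the marginal at $u$, and $X_u=0$ for $u\in S$. Then $X\in(\conv\cG)^m$.

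By Lemma~\ref{lem:measure}, for $u\ne v$,
\begin{align}
\E\,Y_uY_v^\T&=\delta^2\Big(\frac{pn}\delta\Big)^2\frac{\Gamma_{uv}}{n^2}=p^2\Gamma_{uv},&
\E\,Y_uY_u^\T&=\frac{p^2nr}\delta\,\I,\\
\E\,X_uY_v^\T&=p\delta\cdot\frac{pn}\delta\cdot\frac{\Gamma_{uv}}n=p^2\Gamma_{uv},&
X_uY_u^\T&=0 .
\end{align}
Therefore
\begin{equation}\label{eq:Bpart}
\E\big[2\langle X,BY\rangle-\langle Y,BY\rangle\big]=p^2\langle B,\Gamma\rangle-\frac{p^2nr}\delta\tr B .
\end{equation}

It remains to control the interaction among the conditional expectation values. Let $A'\succeq0$ be obtained from $A$ by setting to zero all rows and columns that belong to $S$, and write $A'=\sum_la_la_l^\T$. Variances are nonnegative, so
\begin{equation}
\langle X,AX\rangle=\sum_{l,k}\big(\tr[\sigma L_k(a_l)]\big)^2\le\sum_{l,k}\tr[\sigma L_k(a_l)^2]=\tr(\sigma\widehat{A'}).
\end{equation}
For fixed $S$, the average of $\sigma$ is the marginal of $\rho$. An off-diagonal block of $A$ survives in $A'$ with probability $p^2$, and a diagonal block with probability $p$. By Eq.~\eqref{eq:moments},
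\begin{equation}\label{eq:Apart}
\E\langle X,AX\rangle\le p^2\langle A,\Gamma\rangle+pr\tr A .
\end{equation}

We have $\langle B-A,\Gamma\rangle=\langle C,\Gamma\rangle=2\cE$, because $\Gamma$ has zero diagonal blocks. Also $\tr A=\tr D+\tr B$. Subtracting Eq.~\eqref{eq:Apart} from Eq.~\eqref{eq:Bpart} gives
\begin{equation}
\E\,\Phi(X)\ge2p^2\cE-r\Big[p\tr D+\Big(\frac{p^2n}\delta+p\Big)\tr B\Big].
\end{equation}
Finally $p^2n/\delta+p\le n/\delta$, since $(1-p^2)/\delta=1+p$. The bracket is thus at most $2V$.
\end{proof}

\subsection{Recovering the remainder}

Proposition~\ref{prop:signal} loses $rV$. We now show that step 4 earns about $rV/n$ without using the state. On a large graph some blocks of $G$ will exceed the cap $\tau$, and a union bound would introduce a factor $\log m$. The spectral cap in Eq.~\eqref{eq:sdp} lets us bound the covariance of the truncation error in operator norm instead.

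\begin{proposition}\label{prop:gauss}
If $\delta=1/n$, then
\begin{equation}
\E f(\overline G/\tau)\ge\Big(1-\frac1n\Big)\frac{rV}{n\tau^2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $N$ be an $n\times r$ matrix with independent $\mathcal N(0,1/n)$ entries. It satisfies $\Pr[\|N\|\ge1+\sqrt{r/n}+t]\le e^{-nt^2/2}$~\cite[Theorem~II.13]{DS}. The block $G_u$ has the law of $\Sigma_{uu}^{1/2}N$, and $\Sigma_{uu}\preceq\I$. Hence
\begin{equation}
\Pr[\|G_u\|\ge\tau]\le\epsilon^2,\qquad\epsilon=1/(6n^3).
\end{equation}

Put $\Xi=G-\overline G$. This is an odd function of $G$, so it has mean zero. The block $\overline G_u$ is the Euclidean projection of $G_u$ onto the convex set $\tau\cB$. The map $G_u\mapsto\Xi_u$ is therefore $1$-Lipschitz in the Frobenius norm, and it vanishes on $\tau\cB$.

Fix a unit vector $a\in\R^{mn}$, and let $F_k(G)=a^\T\Xi e_k=\sum_ua_u^\T\Xi_ue_k$. By Cauchy--Schwarz, the square of the local Lipschitz constant of $F_k$ at $G$ is at most $\sum_u|a_u|^2\,\mathbf 1[\|G_u\|\ge\tau]$. Viewed as a vector, $G$ has a covariance matrix of norm $\|\Sigma\|/n\le n$. The Gaussian Poincar\'e inequality now gives $\E F_k^2\le n\epsilon^2$. Summing over $k$, and recalling the covariance of $G$,
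\begin{equation}
\E\,\Xi\Xi^\T\preceq rn\epsilon^2\,\I,\qquad\E\,GG^\T=\frac rn\Sigma\preceq rn\,\I .
\end{equation}
By Cauchy--Schwarz again, $\Delta=\E\,\overline G\,\overline G^\T-\frac rn\Sigma$ satisfies $\|\Delta\|\le rn(2\epsilon+\epsilon^2)\le3rn\epsilon$. Using Eq.~\eqref{eq:Vlower},
\begin{equation}
\E f(\overline G)\ge\frac rnV-\frac12\|C\|_1\|\Delta\|\ge\frac rnV(1-6n^2\epsilon)=\Big(1-\frac1n\Big)\frac rnV .
\end{equation}
Dividing by $\tau^2$ completes the proof.
\end{proof}

\subsection{The approximation ratio}

\begin{proof}[Proof (of Theorem~\ref{thm:rounding})]
Run Algorithm~1 with $\delta=1/n$. For $n\le20$, Eq.~\eqref{eq:baseline} already gives Eq.~\eqref{eq:main}. For $n>20$, put
\begin{equation}
\beta=n\tau^2=\Big(\sqrt n+\sqrt r+2\sqrt{\ln(6n^3)}\Big)^2,\qquad\theta=sp/\beta .
\end{equation}
Lemma~\ref{lem:sweep} and the two propositions show that the output satisfies both $\E f(R)\ge p^2\cE-rV$ and $\E f(R)\ge\theta rV$. Add $\theta$ times the first inequality to the second. The unknown $V$ cancels, and
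\begin{equation}
\E f(R)\ge\frac{\theta p^2}{1+\theta}\,\cE\ge\frac{sp^3}{\beta+1}\,\cE .
\end{equation}
This proves Eq.~\eqref{eq:asymptotic}. The quantity $(\beta+1)/(nsp^3)$ is largest for $\cG=\SO(n)$. In that case it decreases in $n$ for $n\ge20$ and is below $18$ at $n=20$. This proves Eq.~\eqref{eq:main}.

For the converse, take one edge with $C_{12}=\I_n$. Then $\OPT=r$ and $H=\sum_{i\in[n],k\in[r]}P_{ik}\otimes P_{ik}$. Each $P_{ik}$ is a real symmetric involution in the computational basis, also after restriction to even parity. The maximally entangled vector $\sum_b|b\rangle|b\rangle$, with $b$ ranging over that basis of the vertex space, is therefore fixed by every term. Its energy is $nr$.
\end{proof}

\section{The closest product state}\label{sec:closest}

\subsection{Projecting the eigenvalue equation}

Let $|\psi\rangle$ be a nonzero vector, and let $|\phi\rangle$ be a unit product vector that maximizes $|\langle\phi|\psi\rangle|$. This maximum is positive. For an operator $O$, write
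\begin{equation}
w(O)=\frac{\langle\phi|O|\psi\rangle}{\langle\phi|\psi\rangle},\qquad\langle O\rangle=\langle\phi|O|\phi\rangle .
\end{equation}
If $H|\psi\rangle=\lambda|\psi\rangle$, then $w(H)=\lambda$, no matter how small the overlap is.

\begin{lemma}\label{lem:closest}
If $L$ is a sum of Hermitian single-vertex operators, then $w(L)=\langle L\rangle$ and
\begin{equation}
\big|\Re w(L^2)-\langle L^2\rangle\big|\le\Var_\phi(L).
\end{equation}
\end{lemma}

\begin{proof}
The two assertions together are unchanged when a real scalar is added to $L$, so assume $\langle L\rangle=0$. For $z\in\C$, the vector $e^{\bar zL}|\phi\rangle$ is again a product vector. Maximality gives
\begin{equation}
|w(e^{zL})|^2\le\langle e^{2(\Re z)L}\rangle=1+2(\Re z)^2\langle L^2\rangle+O(|z|^3).
\end{equation}
The first-order term on the left is $2\Re(zw(L))$. It must vanish for all $z$, so $w(L)=0$. The left side is then $1+\Re(z^2w(L^2))+O(|z|^3)$. Real $z$ gives $\Re w(L^2)\le2\langle L^2\rangle$, and imaginary $z$ gives $\Re w(L^2)\ge0$.
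\end{proof}

Define
\begin{equation}
\nu=\max\Big\{\tfrac12\langle C,K\rangle\ \Big|\ K=K^\T,\ \|K\|\le1,\ K_{uu}=0\ \ \forall u\Big\}.
\end{equation}
Clearly $0\le\nu\le\frac12\|C\|_1$.

\begin{proposition}\label{prop:nu}
Every instance satisfies $\lambda\le\OPT+r\nu$.
\end{proposition}

\begin{proof}
Let $|\psi\rangle$ be a maximum eigenvector of $H$. Define a real symmetric matrix $M$ by
\begin{equation}
a^\T Ma=\sum_{k\in[r]}\Big(\Re w\big(L_k(a)^2\big)-\big\langle L_k(a)^2\big\rangle\Big).
\end{equation}
If $a$ is supported on one vertex, then $L_k(a)^2=|a|^2$. Hence $M_{uu}=0$. Variances add over the vertices of a product state, so $\Var_\phi(L_k(a))\le|a|^2$ for every $a$. Lemma~\ref{lem:closest} then gives $\|M\|\le r$. By linearity,
\begin{equation}
\lambda=\Re w(H)=\langle H\rangle+\tfrac12\langle C,M\rangle\le\langle H\rangle+r\nu .
\end{equation}
Finally, $\langle H\rangle$ is the value of $f$ at the blocks $Q(\phi_u)\in\conv\cG$. It is at most $\OPT$ by Lemma~\ref{lem:sweep}.
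\end{proof}

\subsection{Rounding a contraction}

Let $\alpha=\alpha(n,r)$ be the expected average of the $r$ singular values of an $n\times r$ matrix with independent $\mathcal N(0,1/n)$ entries. We use the polar rounding of Bandeira \emph{et al.}~\cite{BKS}, with a bound on the spectrum of the Gram matrix in place of their assumption $C\succeq0$.

\begin{lemma}\label{lem:contraction}
Every instance satisfies $\OPT\ge s\,\frac rn\,(2\alpha^2-1)\,\nu$.
\end{lemma}

\begin{proof}
Let $K$ attain $\nu$, and sample $g\in\R^{mn\times r}$ with independent columns of law $\mathcal N(0,\I+K)$. Each block $g_u$ is a standard Gaussian matrix. Let $R_u\in\St(n,r)$ be its polar factor.

Invariance under signed permutations of the rows and of the columns shows that $\E\big([R_u]_{ik}[g_u]_{jl}\big)$ is a multiple of $\delta_{ij}\delta_{kl}$. The multiple is $\alpha/\sqrt n$, because $\E\langle R_u,g_u\rangle=r\alpha\sqrt n$. Hence
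\begin{equation}
R_u=\frac\alpha{\sqrt n}\,g_u+\Xi_u,\qquad\E\,\Xi_u\Xi_u^\T=\frac rn(1-\alpha^2)\I,
\end{equation}
where $\Xi_u$ is an odd function of $g_u$ that is uncorrelated with every entry of $g$. For $u\ne v$ it follows that
\begin{equation}
\E\,R_uR_v^\T=\frac rn\alpha^2K_{uv}+\Delta_{uv},\qquad\Delta_{uv}=\E\,\Xi_u\Xi_v^\T .
\end{equation}
Set $\Delta_{uu}=0$. We claim that $\|\Delta\|\le\frac rn(1-\alpha^2)$.

Fix $a\in\R^{mn}$ and $k\in[r]$, and put $F_u=a_u^\T\Xi_ue_k$. Let $T_{u,\ell}$ be the symmetric tensor of degree-$\ell$ Hermite coefficients of $F_u$, normalized so that $\E F_u^2=\sum_{\ell\ge1}|T_{u,\ell}|^2$. The cross-covariance of $g_u$ and $g_v$ is $K_{uv}\otimes\I_r$, so for $u\ne v$,
\begin{equation}
\E\,F_uF_v=\sum_{\ell\ge1}\big\langle T_{u,\ell},(K_{uv}\otimes\I_r)^{\otimes\ell}\,T_{v,\ell}\big\rangle .
\end{equation}
The block matrix with $(u,v)$ block $(K_{uv}\otimes\I_r)^{\otimes\ell}$ has zero diagonal blocks. It is a principal submatrix of $(K\otimes\I_r)^{\otimes\ell}$, so its norm is at most $1$. Thus $|\sum_{u\ne v}\E F_uF_v|\le\sum_u\E F_u^2$. Summing over $k$ proves the claim.

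By the definition of $\nu$, the claim implies $\frac12|\langle C,\Delta\rangle|\le\frac rn(1-\alpha^2)\nu$. Therefore $\E f(R)\ge\frac rn(2\alpha^2-1)\nu$. Lemma~\ref{lem:sweep} finishes the proof.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:gap})]
The additive bound follows from Proposition~\ref{prop:nu}. When $s>0$ and $\alpha^2>1/2$, Lemma~\ref{lem:contraction} also gives
\begin{equation}
\lambda\le\Big(1+\frac n{s(2\alpha^2-1)}\Big)\OPT .
\end{equation}
For $r=n$ and $n\to\infty$ we have $s\to1$ and $\alpha\to8/(3\pi)$~\cite{BKS}. The limit of $1/(2\alpha^2-1)$ is less than $2.27$.

For general $r$, a uniformly chosen singular value has second moment $1$ and fourth moment $(n+r+1)/n$. H\"older's inequality gives $\alpha^2\ge n/(n+r+1)$. Hence $2\alpha^2-1\ge(n-r-1)/(n+r+1)$, which yields the stated bound for $r\le n-2$.
\end{proof}

\begin{proof}[Proof (of Corollary~\ref{cor:dense})]
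We have $m=2|E|/d$ and $\|C\|_F^2\le2n|E|$. Thus $\|C\|_1\le\sqrt{mn}\,\|C\|_F\le2n|E|/\sqrt d$, and Theorem~\ref{thm:gap} gives the first claim.

For the second, run Algorithm~1 with $\delta=nd^{-1/3}\le1$. Any $\Sigma$ feasible for Eq.~\eqref{eq:sdp} has $\|\Sigma\|_F^2\le(n/\delta)\tr\Sigma\le mn^2/\delta$. Therefore
\begin{equation}
V\le\tfrac12\|C\|_F\sqrt{mn^2/\delta}\le\frac{n^{3/2}|E|}{\sqrt{\delta d}}=\delta|E| .
\end{equation}
Since $\OPT\le r|E|$, the first claim gives $\cE\le2r|E|$. Hence $p^2\cE\ge\cE-4\delta r|E|$, and Proposition~\ref{prop:signal} with Lemma~\ref{lem:sweep} completes the proof.
\end{proof}

\subsection{Application to qubits}

For qubits the double-excitation amplitudes are complex scalars. This lets us cancel the nonlinear part of the rounding exactly, using the following result from Haagerup's work on the complex Grothendieck constant.

\begin{lemma}[Haagerup~\cite{Haagerup}]\label{lem:haagerup}
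For $|z|\le1$, let
\begin{equation}
h(z)=z\int_0^{\pi/2}\frac{\cos^2t}{\sqrt{1-|z|^2\sin^2t}}\,dt .
\end{equation}
If $(\xi,\eta)$ is a circularly symmetric complex Gaussian pair with unit variances and $\E\,\xi\bar\eta=z$, then $\E[\xi\bar\eta/|\xi\eta|]=h(z)$. The map $h$ is a bijection of the closed unit disc, and its inverse has an absolutely convergent expansion $h^{-1}(z)=\sum_{j\ge0}c_jz|z|^{2j}$. The solution $\kappa\in(0,1)$ of $\sum_j|c_j|\kappa^{2j+1}=1$ satisfies $1/\kappa<1.405$.
\end{lemma}

\begin{lemma}\label{lem:phases}
Let $T\in\C^{m\times m}$ be symmetric, with zero diagonal and $\|T\|\le1$. There are random complex numbers $\zeta_1,\dots,\zeta_m$ of modulus one such that, for $u\ne v$,
\begin{equation}
\E\,\zeta_u\zeta_v=\kappa T_{uv},\qquad\E\,\zeta_u\bar\zeta_v=0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $T'_{uv}=h^{-1}(\kappa T_{uv})$. The matrix with entries $T_{uv}|T_{uv}|^{2j}$ is an entrywise product of copies of $T$ and $\overline T$, so it has norm at most $1$. Hence $\|T'\|\le\sum_j|c_j|\kappa^{2j+1}=1$. Moreover $T'$ is symmetric with zero diagonal.

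Take a Takagi factorization $T'=U\operatorname{diag}(t_1,\dots,t_m)U^\T$, with $U$ unitary and $0\le t_l\le1$. Let $g=Ug'$, where
\begin{equation}
g'_l=\sqrt{(1+t_l)/2}\;x_l+\ii\sqrt{(1-t_l)/2}\;y_l
\end{equation}
and the $x_l,y_l$ are independent standard real Gaussians. Then $\E\,gg^\dagger=\I$ and $\E\,gg^\T=T'$. For $u\ne v$ we have $\E g_u^2=\E\bar g_v^2=\E g_u\bar g_v=0$. So $(g_u,\bar g_v)$ is a circularly symmetric pair with correlation $T'_{uv}$.

Set $\zeta_u=g_u/|g_u|$. Lemma~\ref{lem:haagerup} gives $\E\zeta_u\zeta_v=h(T'_{uv})=\kappa T_{uv}$, and circular symmetry gives $\E\zeta_u\bar\zeta_v=0$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:lieb})]
We first remove the terms of weight one, as in Ref.~\cite{BGKT}. Write $H=H_1+H_2$ by weight, add a qubit, and let $H'=\sigma^z_0H_1+H_2$. Then $\lambda_{\max}(H)\le\lambda_{\max}(H')$. Reversing all Bloch vectors changes the sign of $\langle H_1\rangle$ and preserves $\langle H_2\rangle$, so $\lambda_{\mathrm{prod}}(H')=\lambda_{\mathrm{prod}}(H)$. We may thus assume that all terms have weight two.

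Let $|\psi\rangle$ be a maximum eigenvector. After single-qubit changes of basis, its closest product state is $|\mathbf 0\rangle=|0\cdots0\rangle$. Normalize so that $\langle\mathbf 0|\psi\rangle=1$. Write $|u\rangle$ and $|uv\rangle$ for the basis states with ones exactly at the indicated positions. Put $T_{uv}=\langle uv|\psi\rangle$ and $T_{uu}=0$. Comparison with the product vectors $\bigotimes_u(|0\rangle+\bar z_u|1\rangle)$ gives
\begin{equation}
\Big|1+\sum_uz_u\langle u|\psi\rangle+\tfrac12z^\T Tz+O(|z|^3)\Big|^2\le\prod_u(1+|z_u|^2).
\end{equation}
At first order, $\langle u|\psi\rangle=0$ for all $u$. At second order, $\Re z^\T Tz\le|z|^2$ for all $z\in\C^m$. By Takagi factorization this means $\|T\|\le1$.

Since $H$ flips at most two qubits, the eigenvalue equation gives
\begin{equation}\label{eq:projected}
\lambda_{\max}(H)=\Re\langle\mathbf 0|H|\psi\rangle=\langle\mathbf 0|H|\mathbf 0\rangle+\Re\sum_{u<v}b_{uv}T_{uv},\qquad b_{uv}=\langle\mathbf 0|H|uv\rangle .
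\end{equation}
The first term is at most $\lambda_{\mathrm{prod}}(H)$.

To bound the second term, take the phases $\zeta_u$ of Lemma~\ref{lem:phases} and consider the product state $\bigotimes_u(|0\rangle+\zeta_u|1\rangle)/\sqrt2$. Its Bloch vectors are $(\Re\zeta_u,\Im\zeta_u,0)$. Terms of $H$ that contain $\sigma^z$ therefore contribute nothing. The remaining terms flip both of their qubits, so the energy has the form
\begin{equation}
\frac12\Re\sum_{u<v}\big(b_{uv}\zeta_u\zeta_v+b'_{uv}\zeta_u\bar\zeta_v\big)
\end{equation}
for some fixed coefficients $b'_{uv}$. Its expectation is $\frac\kappa2\Re\sum_{u<v}b_{uv}T_{uv}$, and this cannot exceed $\lambda_{\mathrm{prod}}(H)$. Equation~\eqref{eq:projected} now yields
\begin{equation}
\lambda_{\max}(H)\le(1+2/\kappa)\,\lambda_{\mathrm{prod}}(H)\le3.81\,\lambda_{\mathrm{prod}}(H).\qedhere
\end{equation}
\end{proof}

\section{Discussion and future work}\label{sec:discussion}

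We have shown that the fermionic relaxation has gap $\Theta(n)$ on arbitrary instances, and that a matching rounding needs only one copy of the state and single-vertex measurements. For fixed $n$, quantum states therefore obey far stronger constraints than the semidefinite and convex-hull conditions identified in Ref.~\cite{ZR}.

These results do not establish a quantum speedup. They reduce that question to state preparation. For fixed $n$, an efficient way to attain a constant fraction of the maximum eigenvalue on some family of instances would give a constant-factor approximation on that family. Conversely, any inapproximability result for the classical problem limits state preparation, up to a factor $20n$.

The exact constants remain open. On bipartite graphs the gap is exactly $n$: measure one side, use conditional expectation values on the other, and compare with the single-edge example. On general graphs we have shown that the gap is $(1+o(1))n$ when $r=o(n)$. We know of no instance with $\lambda>n\cdot\OPT$, and of no qubit Hamiltonian that needs a constant above $3$ in Theorem~\ref{thm:lieb}. It would also be interesting to make Theorem~\ref{thm:lieb} algorithmic, and to find the optimal dependence on the local dimension for general qudit Hamiltonians.

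\appendix

\section{The gap of the semidefinite relaxation}\label{app:sdp}

For $\cG=\Orth(n)$ or $\SO(n)$, the SDP of Ref.~\cite{SPW14} maximizes $\frac12\langle C,M\rangle$ subject to $M\succeq0$, $M_{uu}=\I_n$ and $M_{uv}\in\conv\cG$. We deduce a lower bound on its gap from the scalar case.

Alon \emph{et al.}~\cite{AMMN} showed that for every $m\ge2$ there are a nonzero symmetric $c\in\R^{m\times m}$ with zero diagonal and a Gram matrix $\Lambda$ of unit vectors such that
\begin{equation}
\sum_{u<v}c_{uv}\Lambda_{uv}\ge\Omega(\log m)\,\mu,\qquad\mu=\max_{x\in[-1,1]^m}\sum_{u<v}c_{uv}x_ux_v>0 .
\end{equation}
Take $C=c\otimes\I_n$. Then $f(R)=\sum_{i,k}\sum_{u<v}c_{uv}[R_u]_{ik}[R_v]_{ik}\le n^2\mu$ for every $R\in\cG^m$.

On the other hand, $M=(\frac23\I_m+\frac13\Lambda)\otimes\I_n$ is feasible for the SDP. Indeed, its off-diagonal blocks are $t\I_n$ with $|t|\le1/3$. These lie in $\conv\SO(n)$, by Eq.~\eqref{eq:inclusion} when $n\ge3$ and because $\pm\I_2\in\SO(2)$ when $n=2$. The value of $M$ is $\Omega(n\log m)\,\mu$, so the gap of the SDP is $\Omega((\log m)/n)$.

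\end{document}
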